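# Trading Hours and Tail Risk in Overnight GARCH-Itô Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the overnight GARCH-Itô model, volatility responds to integrated volatility while the market is open and to the squared return while it is closed. The two innovations have the same mean, so expected volatility does not depend on the trading hours. In this paper, we ask how the hours affect the rest of the distribution. We show that every extension of the hours, even by one auction, lowers integrated volatilities in the convex order. It also lowers $Ef(\text{return})$ whenever $f''$ is convex. Thus absolute return moments of order $p\ge3$ cannot rise, whereas those of order $2<p<3$ can. We then prove that the tail index is of the order of the reciprocal of the longest closure, whatever the total closed time. In a solvable submodel, we find the best constants in this relation and show that equally spaced auctions are optimal.

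## 1 Introduction

Since French and Roll (1986) compared return variances over trading and non-trading hours, the effect of market closures on risk has been a standing question in finance. Plans for nearly continuous equity trading have made it a practical one. Variance is only part of the question, because margins and capital requirements depend on tails.

GARCH models (Engle, 1982; Bollerslev, 1986) generate heavy tails by feeding squared returns back into volatility, and their tail indices follow from Kesten (1973) and Goldie (1991). Kim and Wang (2016) placed this feedback inside an Itô diffusion, and Song et al. (2021) did the same with integrated volatility as the innovation. Models that separate day from night include Andersen et al. (2011), Linton and Wu (2020), and Chen et al. (2026). The last two allow the sessions to have different tails. These studies take the trading hours as given. In the overnight GARCH-Itô (OGI) model of Kim, Shin, and Wang (2023), the price diffuses around the clock, and closing the market switches the innovation from integrated volatility to the squared return. The hours can therefore be varied within one model, although the model has been used mainly for conditional means.

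In this paper, we open the OGI market for any part of the night, keep all parameters fixed, and ask what happens to risk. We obtain three answers.

1. Spot and integrated volatilities keep their means and decrease in the convex order.
2. Returns keep their variance and decrease in the fourth-degree convex order. The resulting inequality for absolute moments holds for $p\ge3$ and can fail for every $2<p<3$.
3. The tail index is determined, up to constant factors, by the longest remaining closure.

The closest earlier comparisons concern discrete time. Bellini et al. (2014) propagate stochastic orders from GARCH innovations to volatilities and returns. Glasserman et al. (2024) compare GARCH(1,1) tail indices across frequencies with matched forecasts, and there monotonicity requires conditions and can fail. In continuous time, Hajek (1985) and El Karoui et al. (1998) derive convex order from ordered diffusion coefficients. Such results cannot order our returns, which have equal variances, but we use their method of comparison through a convex value function. We also borrow the linearization by additional noises that appears in Tsay (1987) and in the proof of Bougerol's identity by Alili et al. (1997). The special role of the exponent 3 is familiar from sums of random signs (Eaton, 1970).

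Section 2 attaches a trading calendar to the OGI model. Section 3 compares calendars over finite horizons, Section 4 studies tail indices, and Section 5 concludes. The proofs are in the Appendix.

## 2 Overnight GARCH-Itô models with a trading calendar

Let $0<\lambda<1$. The *sessions* are the days $[n,n+\lambda]$ and the nights $[n+\lambda,n+1]$, $n\ge0$. A *calendar* is a closed set $\mathcal T\subset[0,\infty)$ that contains every day and whose complement has finitely many components in each night. These components are the *closures*. An isolated point of $\mathcal T$ is an *auction*.

For the log-price $X$, let $Y_t=X_t-X_{\max(\mathcal T\cap[0,t])}$ be the return since the last trading time. The *realized variation* of the calendar is

$$
Q_t=\int_{\mathcal T\cap[0,t]}\sigma_s^2\,ds+\sum_{\text{closures }(t_0,t_1)}(X_{t_1\wedge t}-X_{t_0\wedge t})^2,
$$

and we set $Q_t=0$ for $t\le0$.

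**Definition 1.** The log-price is an OGI process with calendar $\mathcal T$ if $X_0=0$, $dX_t=\sigma_t\,dB_t$, and the following equations hold, where $\gamma=\gamma_H\gamma_L$ and $b=\beta_L/(1-\lambda)$. During a day, with $s=(t-n)/\lambda$,

$$
\begin{aligned}
\sigma_t^2={}&(1-s+\gamma_Hs^2)\sigma_n^2+\omega_{H1}s^2-\omega_{H2}s+\frac{\alpha_H}{\lambda}(Q_t-Q_n)\\
&+\frac{\beta_Hs(1-s)}{1-\lambda}\sum_{j\ge1}\gamma^{j-1}(Q_{n+1-j}-Q_{n+\lambda-j})+\frac{\nu_H(1-s)}{\lambda}(W_t-W_n)^2.
\end{aligned}
$$

During a night, with $s=(t-n-\lambda)/(1-\lambda)$,

$$
\begin{aligned}
\sigma_t^2={}&(1-s+\gamma_Ls)\sigma_{n+\lambda}^2+\omega_Ls+b\,(Q_t-Q_{n+\lambda})\\
&+\frac{\alpha_Ls(1-s)}{\lambda}\sum_{j\ge1}\gamma^{j-1}(Q_{n+1-j+\lambda}-Q_{n+1-j})+\frac{\nu_L(1-s)}{1-\lambda}(W_t-W_{n+\lambda})^2.
\end{aligned}
$$

If every night is a single closure, this is the model of Kim, Shin, and Wang (2023) without the drift and the daytime jumps, neither of which enters its volatility. Itô's formula gives

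$$
dQ_t=\sigma_t^2\,dt+2Y_t\sigma_t\,dB_t. \tag{2.1}
$$

Since $\sigma^2$ is affine in $Q$, the function $E\sigma_t^2$ solves a linear equation that does not involve $\mathcal T$. All calendars therefore give the same expected volatilities and return variances.

## 3 Comparison of trading calendars

### 3.1 Model setup

We write $E_{\mathcal T}$ for expectation under the calendar $\mathcal T$. Generic positive constants $c$ and $C$ may depend on the model parameters.

**Assumption 1.**

1. $B$ and $W$ are independent standard Brownian motions.
2. We have $\omega_L,\gamma_H,\gamma_L,\alpha_H,\beta_L>0$, $\ \alpha_L,\beta_H,\nu_H,\nu_L\ge0$, and $\gamma<1$.
3. The initial value $\sigma_0^2\ge\omega_L$ is a constant, and $\omega_L(1-s+\gamma_Hs^2)+\omega_{H1}s^2-\omega_{H2}s>0$ on $[0,1]$.

**Remark 1.** The last condition keeps the volatility positive. It holds for the parameters in the simulation study of Kim, Shin, and Wang (2023). No stationarity is needed in this section.

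### 3.2 Volatilities and returns

The first theorem covers spot volatilities and integrated volatilities over any period.

**Theorem 1.** *Suppose that Assumption 1 holds and $\mathcal T\subset\mathcal T'$. For every finite positive measure $\mu$ on $[0,T]$ and every convex $\varphi$ of polynomial growth,*

$$
E_{\mathcal T'}\,\varphi\Big(\int\sigma_t^2\,\mu(dt)\Big)\le E_{\mathcal T}\,\varphi\Big(\int\sigma_t^2\,\mu(dt)\Big).
$$

*If the calendars differ on $(0,T)$, the variance of $\int_0^T\sigma_t^2dt$ is strictly smaller under $\mathcal T'$.*

Theorem 1 does not by itself order returns. A closure return drives later volatility, so returns are not Gaussian given their integrated volatility. They require a different order.

**Theorem 2.** *(a) Suppose that Assumption 1 holds and $\mathcal T\subset\mathcal T'$. Let the position $H$ be a bounded measurable deterministic function that is constant on each closure of $\mathcal T$. For every $f\in C^2(\mathbb R)$ of polynomial growth with $f''$ convex,*

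$$
E_{\mathcal T'}\,f\Big(\int_0^TH_t\,dX_t\Big)\le E_{\mathcal T}\,f\Big(\int_0^TH_t\,dX_t\Big).
$$

*This includes $f(x)=|x|^p$ and $f(x)=(z-x)_+^p$ for all $p\ge3$ and $z\in\mathbb R$. If the calendars differ on $(0,T)$, the kurtosis of $X_T$ is strictly smaller under $\mathcal T'$.*

*(b) For each $2<p<3$, there are parameters satisfying Assumption 1 and calendars $\mathcal T\subset\mathcal T'$ such that*

$$
E_{\mathcal T'}|X_1-X_\lambda|^p>E_{\mathcal T}|X_1-X_\lambda|^p.
$$

**Remark 2.** The order in (a) is the 4-convex order of Denuit et al. (1998). For a given position, a mean-variance investor is indifferent between calendars. A temperate investor, whose utility of the gain satisfies $u''''\le0$ (Eeckhoudt and Schlesinger, 2006), weakly prefers longer hours. Expected shortfall cannot be ordered at all levels, because convex order and equal variances would force equal laws.

**Remark 3.** The functions in (a) form a translation-invariant class. The inequality therefore survives the addition of a deterministic drift and of independent jumps with finite moments.

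## 4 Tail indices

### 4.1 The longest closure

For long horizons, we need one further condition. By Section 2, it does not depend on the calendar.

**Assumption 2.** $\sup_tE\sigma_t^2<\infty$.

Define the tail index by

$$
\kappa(\mathcal T)=\sup\Big\{k\ge1:\ \sup_nE_{\mathcal T}\Big(\int_n^{n+1}\sigma_t^2dt\Big)^k<\infty\Big\}.
$$

By the Burkholder–Davis–Gundy inequalities, $2\kappa(\mathcal T)$ is the critical moment order of daily returns. By Theorem 1, $\kappa$ is nondecreasing in $\mathcal T$. Let $L(\mathcal T)$ be the supremum of the closure lengths.

**Theorem 3.** *Under Assumptions 1 and 2, there are positive constants $c$ and $C_d$, free of the calendar, such that*

$$
\frac{c}{L(\mathcal T)}\le\kappa(\mathcal T)\le\frac{C_d}{L(\mathcal T)}
$$

*for every calendar that has a closure and repeats every $d$ days. The lower bound does not require periodicity.*

**Remark 4.** The total trading time does not appear in these bounds. Holding $m$ equally spaced auctions each night adds no trading time, yet it makes the tail index of order $m$. On the other hand, one closure per week keeps the index finite, even if the market is open at all other times.

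### 4.2 Best constants and optimal calendars

We now take $\alpha_L=\beta_H=0$ and $\gamma_L=1$, so that volatility decays only during the day. Define the daily persistence

$$
\pi=\varrho\,e^{\beta_L},\qquad \varrho=\gamma_H+\alpha_H\int_0^1e^{\alpha_H(1-s)}(1-s+\gamma_Hs^2)\,ds,
$$

and put $\delta=-\log\pi$. Let $d\eta_\ell=(1+\eta_\ell^2)^{1/2}dB_\ell$ with $\eta_0=0$, and set

$$
\psi_k(\ell)=\log E(1+\eta_\ell^2)^k-k\ell.
$$

For $\delta>0$, define $\theta_-\in(0,1)$ and $\theta_+>1$ by

$$
\frac{-\log(1-\theta_-)}{\theta_-}=1+\frac{\delta}{\beta_L},\qquad
\theta_+=\inf_{u:\ 2\log\cosh u>\delta}\frac{u^2}{2\log\cosh u-\delta}.
$$

**Theorem 4.** *Suppose that Assumption 1 holds, $\alpha_L=\beta_H=0$, $\gamma_L=1$, and $\pi<1$. Consider calendars that repeat daily, with closure lengths $L_1\ge\dots\ge L_m>0$.*

*(a) The index $\kappa$ is the unique $k>1$ with $\sum_j\psi_k(bL_j)=k\delta$. The opening volatility $\sigma_n^2$ has a unique stationary law, whose tail is asymptotic to a positive multiple of $x^{-\kappa}$.*

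*(b) Suppose that two calendars satisfy $\sum_{j\le r}L_j'\le\sum_{j\le r}L_j$ for all $r$, where the lists are padded with zeros. Then $\kappa'\ge\kappa$. Hence, for a given number of closures and a given total closed time, equal lengths maximize $\kappa$.*

*(c) Uniformly over these calendars,*

$$
\theta_-\le2bL_1\kappa\le\theta_++o(1)\qquad\text{as }L_1\to0,
$$

*and the lower bound holds for every $L_1$. Both constants are best possible. We have $2bL_1\kappa\to\theta_-$ when equal closures fill the night, and $2bL_1\kappa\to\theta_+$ when there is a single closure.*

**Remark 5.** For $\beta_L=0.1$ and $\pi=0.9$, we have $\theta_-\approx0.81$ and $\theta_+\approx1.31$. Trading all night except for one short break thus gives a tail index only about 1.6 times that of auctions spaced by the length of the break.

## 5 Conclusion

In the OGI model, trading hours have no effect on expected volatility and a one-directional effect on higher-order risk. Longer hours reduce volatility in the convex order and returns in the 4-convex order, and the longest closure sets the order of the tail index. These comparisons hold the parameters fixed. They isolate the feedback mechanism and do not describe how traders would respond to new hours.

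The best constants and optimal calendars remain open outside the submodel of Section 4.2. Correlation between $B$ and $W$ would also require a new argument.

## Appendix A: Proofs

Throughout, $N,N',N_j$ denote independent standard normal variables.

### A.1 Preliminary lemmas

**Lemma 1.** *Under Assumption 1,*

$$
\sigma_t^2=g_t+\int_0^tK(t,s)\,dQ_s, \tag{A.1}
$$

*where $g$ and $K$ do not depend on the calendar. The process $g$ is continuous, depends only on $W$, and satisfies $g_t\ge c$ and $\sup_tEg_t^k<\infty$ for all $k>0$. The kernel $K$ is deterministic, continuous in $t$, and constant in $s$ on each session. Moreover,*

$$
K(t+1,s+1)=K(t,s),\qquad c\gamma^{t-s}\le K(t,s)\le C\gamma^{t-s},
$$

*and $K(t,s)=b$ when $s$ and $t$ lie in the same night.*

**Proof.** Substitute the equations of Definition 1 recursively. A session's variation enters during that session with weight $\alpha_H/\lambda$ or $b$. It is carried forward by the factors $1-s+\gamma_Hs^2$ and $1-s+\gamma_Ls$. These are bounded above and below by positive constants, and their product over a full day is $\gamma$. The sums over $j$ add nonnegative weights of order at most $\gamma^{t-s}$. Those weights vanish at session endpoints and are not carried forward.

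The process $g$ is obtained by putting $Q=0$. By Assumption 1(3) and induction, $g_n\ge\omega_L$ and $g_t\ge c$. At session endpoints, $g$ is deterministic and bounded, which gives the moment bounds. ∎

The integral in (A.1) is a positive combination of nonnegative session variations. Given $W$ and the past, the model is a linear equation for $\int\sigma^2$ on each trading interval. On a closure, it is the Lipschitz equation

$$
dY_t=\{a(t)+bY_t^2\}^{1/2}dB_t
$$

with $a>0$ continuous. Hence the process exists uniquely, $\sigma^2$ is continuous, and $\sup_{t\le T}\sigma_t^2$ has all moments. Note that $\sigma$ does not depend on the increments of $B$ on trading intervals.

**Reduction to one closure.** Adding $T$ to both calendars changes nothing on $[0,T]$. We can then pass from $\mathcal T$ to $\mathcal T'$ by altering one closure at a time. For Theorems 1 and 2(a), we may therefore assume that the calendars differ only inside one closure $I=(t_0,t_1)$ of $\mathcal T$, with $t_1\le T$. We condition on $W$ and on the common history up to $t_0$.

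Under $\mathcal T$, let $Y^0$ be the return process on $I$, and let $Y^1,\dots,Y^r$ be those of the later closures in $[0,T]$. Each is zero before its closure and frozen after it. Solving the linear equations on the trading intervals gives

$$
\sigma_t^2=a(t)+\sum_{j=0}^rk_j(t)(Y_t^j)^2,\qquad t_0\le t\le T. \tag{A.2}
$$

Here $a>0$ and $k_j\ge0$ are bounded and deterministic, and $k_j=b$ on closure $j$.

Under $\mathcal T'$, write $x_t=X_t-X_{t_0}$ and $q_t=Q_t-Q_{t_0}$ for $t\in[t_0,t_1]$. Because $K(t,\cdot)$ is constant on $I$, (A.2) holds under $\mathcal T'$ with the same coefficients and with $q_{t\wedge t_1}$ in place of $(Y_t^0)^2$.

**Lemma 2.** *Start the system (A.2) at $t\in[t_0,t_1]$ from $Y_t^0=y$. It can be realized as*

$$
(Y^0,\dots,Y^r)=yv+G,
$$

*where $v$ is measurable for a $\sigma$-field $\mathcal E$ and $G$ is a centered Gaussian process given $\mathcal E$. Neither process depends on $y$, and their suprema have all moments.*

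**Proof.** Take independent Brownian motions $B^*,B^0,\dots,B^r$. On closure $j$, solve

$$
dY^j=\sqrt a\,dB^*+\sum_{i\le j}\sqrt{k_i}\,Y^i\,dB^i.
$$

This martingale has the quadratic variation prescribed by (A.2), so uniqueness in law identifies its distribution. Let $\Phi_j$ be the stochastic exponential of $\sqrt b\,B^j$ from the starting time on closure $j$. Then

$$
Y^j=\Phi_j\Big\{y1_{\{j=0\}}+\int\Phi_j^{-1}\sqrt a\,dB^*+\sum_{i<j}Y^i\int\Phi_j^{-1}\sqrt{k_i}\,dB^i\Big\}.
$$

The claim follows by induction with $\mathcal E=\sigma(B^0,\dots,B^r)$. ∎

In particular, the return over $I$ has the law of

$$
N\Big(\int_Ia(s)e(s)\,ds\Big)^{1/2},\qquad e(s)=\exp\{2\sqrt b\,(B^0_{t_1}-B^0_s)-b(t_1-s)\}, \tag{A.3}
$$

and $Ee(s)=\exp\{b(t_1-s)\}$.

**Lemma 3.** *Under $\mathcal T'$, the conditional law of $x_t$ given $q_t$ is symmetric, and $E[x_t^2\mid q_t]=q_t$. Consequently,*

$$
E\big[(x_t^2-q_t)\,\zeta(x_t,q_t)\big]\ge0 \tag{A.4}
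$$

*for every $\zeta$ of polynomial growth that is even in $x$ and nondecreasing in $|x|$.*

**Proof.** Condition on the absolute return paths in the closures of $\mathcal T'$ inside $I$. They determine $\sigma$ and $q$. Reversing the increments of $B$ on one closure reverses its return and leaves $\sigma$ unchanged. Hence $x_t$ is conditionally a sum of the absolute closure returns with independent symmetric signs, plus an independent centered Gaussian variable with variance $\int_{\mathcal T'\cap[t_0,t]}\sigma_s^2ds$. Its conditional second moment is $q_t$. Finally,

$$
(x^2-q)\,\zeta(x,q)\ge(x^2-q)\,\zeta(\sqrt q,q),
$$

and the right side has mean zero at $(x_t,q_t)$. ∎

Mollification preserves convexity of $\varphi$ and of $f''$. By dominated convergence, we may assume below that $\varphi$ and $f$ are smooth and that all their derivatives have polynomial growth.

### A.2 Proof of Theorem 1

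By weak approximation and path continuity, we may take $\mu(dt)=w(t)dt$ with $w\ge0$ continuous. For the system of Lemma 2, put

$$
u(t,z,y)=E\varphi\Big(z+\int_t^Tw\sigma^2\,ds\Big)=E\varphi\Big(z+\int_t^Twa\,ds+\|yv+G\|^2\Big),
$$

where $\|Y\|^2=\sum_j\int_t^Twk_j(Y^j)^2ds$.

The function $u$ is even in $y$ and smooth in $(z,y)$, with continuous derivatives of polynomial growth. Define $U(t,z,q)=u(t,z,\sqrt q)$. The identity

$$
U_q(t,z,y^2)=\frac12\int_0^1u_{yy}(t,z,sy)\,ds
$$

and its iterate show that $U$ has the same regularity on $q\ge0$. The backward equation on $I$ reads

$$
U_t+(a+bq)\,(wU_z+U_q+2qU_{qq})=0.
$$

We next show that $U$ is convex in $q$. Condition on $\mathcal E$ and diagonalize the covariance of $G$ in the Hilbert space defined by $\|\cdot\|$. Let $\lambda_i\ge0$ be its eigenvalues and $v_i$ the coordinates of $v$. For $s\ge0$,

$$
E\big[e^{-s\|\sqrt q\,v+G\|^2}\mid\mathcal E\big]
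=E\big[e^{-s\|G\|^2}\mid\mathcal E\big]\exp\Big(-q\sum_i\frac{sv_i^2}{1+2\lambda_is}\Big).
$$

The sum is the Laplace exponent of a subordinator $S$. So $\|\sqrt q\,v+G\|^2$ has the conditional law of $\|G\|^2+S_q$, with independent summands. For $\Delta\ge0$, the difference $\varphi(z+\Delta)-\varphi(z)$ is nondecreasing in $z$. Since $S$ has stationary, independent, nonnegative increments, $q\mapsto E\varphi(z+S_q)$ has nondecreasing increments. Hence $U_{qq}\ge0$.

Under $\mathcal T'$, we have $dq_t=\sigma_t^2dt+2Y_t\sigma_tdB_t$ with $\sigma_t^2=a(t)+bq_t$ and $Y_t^2\le q_t$. Let $z_t=\int_0^tw\sigma^2ds$. Itô's formula yields

$$
E_{\mathcal T'}U(t_1,z_{t_1},q_{t_1})-U(t_0,z_{t_0},0)
=2E_{\mathcal T'}\int_I(Y_t^2-q_t)\,\sigma_t^2\,U_{qq}\,dt\le0.
$$

The two terms on the left are the expectations being compared.

For $\varphi(x)=x^2$ and $w=1$, we have $U_{qq}=2E\|v\|^4>0$ on $I$. Also, $Y_t^2<q_t$ almost surely after an added trading time. This proves strictness. ∎

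### A.3 Proof of Theorem 2

**Proof of (a).** Let $H_j$ be the position on closure $j$. Given the closure returns, the gain on the trading intervals after $t_1$ is centered Gaussian. By (A.2), its variance has the form $c_*+\sum_{j\ge0}c_j(Y_T^j)^2$ with nonnegative constants. The total gain after $t_1$ therefore has the law of

$$
\sum_{j\ge1}H_jY_T^j+\sum_{j\ge0}\sqrt{c_j}\,N_jY_T^j+\sqrt{c_*}\,N.
$$

Apply Lemma 2 at $t=t_1$. This expression becomes $y\xi+\xi'$, where the law of $(\xi,\xi')$ does not depend on $y$.

Under either calendar, the future depends on $I$ only through its realized variation $q$. We may thus take $y=\epsilon\sqrt q$, with an independent symmetric sign $\epsilon$. Condition on $(\xi,\xi')$, and absorb $\xi'$ and the gain before $t_0$ into $f$. It remains to show that

$$
E_{\mathcal T'}f\big(H_0x_{t_1}+\xi\epsilon\sqrt{q_{t_1}}\big)\le E_{\mathcal T}f\big(H_0Y^0_{t_1}+\xi\epsilon|Y^0_{t_1}|\big). \tag{A.5}
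$$

Both arguments are symmetric, so we may replace $f$ by its even part.

*Step 1: feedback after $I$.* Let $\Psi(x,q)=Ef(H_0x+\xi\epsilon\sqrt q)$, where the expectation is over $\epsilon$. Then

$$
\Psi_q(x,q)=\frac{\xi^2}{4}\int_{-1}^1f''(H_0x+s\xi\sqrt q)\,ds.
$$

Since $f''$ is even and convex, $\Psi_q$ is even in $x$ and nondecreasing in both $|x|$ and $q$. Convexity in $q$ gives

$$
\Psi(x,x^2)-\Psi(x,q)\ge(x^2-q)\Psi_q(x,q).
$$

By (A.4), the left side of (A.5) is at most $E_{\mathcal T'}F(x_{t_1})$, where

$$
F(x)=\Psi(x,x^2)=\tfrac12\{f((H_0+\xi)x)+f((H_0-\xi)x)\}.
$$

The function $F$ is even and $F''$ is convex. The right side of (A.5) equals $E_{\mathcal T}F(Y^0_{t_1})$.

*Step 2: feedback within $I$.* Let $u(t,y)=E_{\mathcal T}[F(Y^0_{t_1})\mid Y_t^0=y]$. By Lemma 2,

$$
u_{yy}(t,y)=E\big[(v^0_{t_1})^2F''(yv^0_{t_1}+G^0_{t_1})\big],
$$

which is even and convex in $y$. The backward equation is $u_t+\frac12(a+by^2)u_{yy}=0$. Under $\mathcal T'$, we have $dx_t=(a+bq_t)^{1/2}dB_t$. Itô's formula and (A.4) give

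$$
E_{\mathcal T'}F(x_{t_1})-u(t_0,0)=\frac b2\int_IE_{\mathcal T'}\big[(q_t-x_t^2)\,u_{yy}(t,x_t)\big]dt\le0.
$$

This proves (A.5).

Suppose that $H=1$ and the original function is $f(x)=x^4$. Then $u_{yy}$ is an even quadratic with positive leading coefficient, and the last integrand is a negative multiple of $E(x_t^2-q_t)^2$. By the description of $x_t$ in Lemma 3, this expectation is positive after an added trading time. Since the variances agree, the kurtosis strictly decreases. ∎

**Proof of (b).** Set $\sigma_0^2=1$ and $\alpha_L=\beta_H=\nu_H=\nu_L=\omega_{H1}=\omega_{H2}=0$. Then $\sigma_\lambda^2$ is a positive constant that does not depend on $\gamma_L$ or $\omega_L$. In the first night, let $\mathcal T$ have one auction at $1-\varepsilon$, and let $\mathcal T'$ be open on $[1-\varepsilon,1]$. Write

$$
a(t)=(1-s+\gamma_Ls)\sigma_\lambda^2+\omega_Ls,\qquad s=\frac{t-\lambda}{1-\lambda}.
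$$

By (A.3), the return $y$ over $(\lambda,1-\varepsilon)$ is a normal mixture with a random variance $V$. Under $\mathcal T$, the remaining return is a normal mixture with variance $Z+bJy^2$, where

$$
J=\int_{1-\varepsilon}^1e(t)\,dt,\qquad Z=\int_{1-\varepsilon}^1a(t)e(t)\,dt
$$

are independent of $V$. Under $\mathcal T'$, solving the linear equation gives the same formula with $(J,Z)$ replaced by $(EJ,EZ)$. With $D=\sqrt{bJ}\,N'$, both calendars therefore satisfy

$$
E|X_1-X_\lambda|^p=E|N|^p\;E\big[V^{p/2}\{(1+D)^2+Z/V\}^{p/2}\big]. \tag{A.6}
$$

For fixed $\varepsilon$, the right side is continuous at $\gamma_L=\omega_L=0$. It suffices to obtain the strict inequality at that point.

There $a(t)$ is proportional to $1-t$. In every $L^k$ norm, $D=O(\varepsilon^{1/2})$, $Z=O(\varepsilon^2)$, and $V^{\pm1}=O(1)$. Expand $\{(1+x)^2+z\}^{p/2}$ at the origin, keeping the terms $x^i$ with $i\le6$ and $zx^i$ with $i\le2$. For all $x\in\mathbb R$ and $z\ge0$, the remainder is at most $C(|x|^7+z|x|^3+z^2)$ in absolute value. It contributes $O(\varepsilon^{7/2})$ to (A.6).

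Terms that are odd in $D$ have mean zero. The means of $D^2$ and $Z$ agree under the two calendars. The means of $D^6$ and $ZD^2$ differ by $O(\varepsilon^4)$, because $J-EJ=O(\varepsilon^{3/2})$ and $Z-EZ=O(\varepsilon^{5/2})$. Finally,

$$
E_{\mathcal T}D^4-E_{\mathcal T'}D^4=3b^2\operatorname{Var}(J)=4b^3\varepsilon^3+O(\varepsilon^4).
$$

The value of (A.6) under $\mathcal T$ minus its value under $\mathcal T'$ is thus

$$
4b^3\binom p4E|N|^p\,EV^{p/2}\,\varepsilon^3+O(\varepsilon^{7/2}).
$$

This is negative for $2<p<3$ and small $\varepsilon$. ∎

### A.4 Proof of Theorem 3

Write $L=L(\mathcal T)$.

**Lower bound.** Let $R$ be the resolvent of $K$, that is, the sum of its iterated kernels. By (2.1) and (A.1),

$$
E\sigma_t^2=Eg_t+\int_0^tR(t,s)Eg_s\,ds.
$$

Assumption 2 and $g\ge c$ give $\sup_t\int_0^tR(t,s)ds<\infty$. Put $h(s)=1+\int_s^\infty R(t,s)dt$. Periodicity of $R$ shows that $h$ has period one and

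$$
\int_0^1(h-1)\,ds=\lim_{n\to\infty}\int_{n-1}^n\int_0^tR(t,s)\,ds\,dt<\infty.
$$

The resolvent equation gives $h(s)=1+\int_s^\infty h(u)K(u,s)du$, so $h$ is bounded.

Define

$$
\Gamma(t,s)=\int_t^\infty h(u)K(u,s)\,du,\qquad V_t=\int_0^t\Gamma(t,s)\,dQ_s.
$$

Like $K$, the kernel $\Gamma$ is constant in $s$ on sessions and comparable to $\gamma^{t-s}$. Hence there is $C_0\ge1$, free of the calendar, such that

$$
h\le C_0,\qquad V\le C_0\sigma^2,\qquad \sigma^2\le g+C_0V,\qquad Y^2\le C_0V. \tag{A.7}
$$

Since $\Gamma(t,t)=h(t)-1$, the product rule gives

$$
dV=(h-1)\,dQ-h(\sigma^2-g)\,dt=(hg-\sigma^2)\,dt+2(h-1)Y\sigma\,dB.
$$

Let $A=2C_0^3$, and suppose that $k\ge1$ and $AkL\le1/2$. Set $\rho(t)=Ak(t_1-t)$ on each closure $(t_0,t_1)$ and $\rho=0$ on $\mathcal T$, so that $0\le\rho\le1/2$. The process $\widetilde V=1+V+\rho Y^2$ is continuous, because $Y$ vanishes at the start of a closure and $\rho$ vanishes at its end. The drift of $\widetilde V^k$ is

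$$
k\widetilde V^{k-1}\Big\{hg-(1-\rho)\sigma^2-AkY^2+2(k-1)(h-1+\rho)^2\frac{Y^2\sigma^2}{\widetilde V}\Big\}.
$$

By (A.7), $Y^2\sigma^2/\widetilde V\le C_0(g+Y^2)$ and $\widetilde V\le1+2C_0^2\sigma^2$. The expression in braces is therefore at most

$$
(C_0+Ak)g-\frac{\widetilde V-1}{4C_0^2}.
$$

By Young's inequality, the drift is at most $-c_k\widetilde V^k+C_k(1+g^k)$. The stochastic integral is a martingale, since all moments are finite on bounded intervals. Gronwall's inequality now gives $\sup_tE\widetilde V_t^k<\infty$, and hence $\sup_tE\sigma_t^{2k}<\infty$. Together with $\kappa\ge1$, this proves $\kappa\ge1/(2AL)$.

**Upper bound.** Let $\tau_n=\tau_0+nd$ be the starting times of a longest closure, let $y_n$ be its returns, and put $P_n=\sigma_{\tau_n}^2-g_{\tau_n}$. By Lemma 1, the function $a$ on this closure satisfies $a\ge c(1+P_n)$, and $P_{n+1}\ge c_dy_n^2$.

For $k\ge1$, combine (A.3), Jensen's inequality, and $E|N|^{2k}\ge(ck)^k$. This gives

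$$
EP_{n+1}^k\ge(c_d'kL)^k\,E(1+P_n)^k.
$$

If $c_d'kL>1$, these moments diverge. The integrated volatility over the closure is at least $cLP_n$, so $\kappa\le\max\{1,1/(c_d'L)\}$. Since $L<1$, the result follows. ∎

### A.5 Proof of Theorem 4

Write $\ell_j=bL_j$.

**Proof of (a).** Let $S_n=\sigma_n^2-\omega_L\ge0$. Solving the daytime equation shows that $\sigma_{n+\lambda}^2$ is $\varrho S_n$ plus a positive term depending only on that day's increments of $W$.

During the night, follow the process $\sigma_{n+\lambda}^2+b(Q_t-Q_{n+\lambda})$, which ends at $S_{n+1}$. A trading interval of length $l$ multiplies it by $e^{bl}$ and adds a nonnegative term. By (A.3), closure $j$ acts in law by adding a nonnegative term after multiplication by

$$
1+bN_j^2\int e(s)\,ds\ \overset d=\ 1+\eta_{\ell_j}^2.
$$

These multipliers are independent. Thus $(S_n)$ has the law of a recursion $S_{n+1}=M_nS_n+A_n$. The pairs $(M_n,A_n)$ are i.i.d. and positive, they have all moments, and

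$$
\log EM^k=\sum_j\psi_k(\ell_j)-k\delta.
$$

This function of $k$ is convex and equals $0$ at $k=0$. It equals $-\delta$ at $k=1$, since $E(1+\eta_\ell^2)=e^\ell$. It tends to infinity because $M$ is unbounded. It therefore has a unique positive root $k_*>1$.

For $1\le k<k_*$, Minkowski's inequality bounds $ES_n^k$. For $k\ge k_*$, we have $ES_{n+1}^k\ge ES_n^k+EA^k$, so the moments diverge. The $L^k$ norm of $\int_n^{n+1}\sigma^2$ lies between $c\|S_n\|_k$ and $C_k(1+\|S_n\|_k)$. Hence $\kappa=k_*$.

For positive $(M,A)$, the theorem of Kesten (1973) and Goldie (1991, Theorem 4.1) states the following. If $EM^\kappa=1$, $EM^\kappa\log^+M<\infty$, $EA^\kappa<\infty$, and $\log M$ is non-arithmetic, then the recursion has a unique stationary law, with tail asymptotic to $Cx^{-\kappa}$ for some $C>0$. These conditions hold because $M$ has a density and all moments are finite.

**Proof of (b).** Put $m_k(\ell)=E(1+\eta_\ell^2)^k$. For $k>1$, Itô's formula gives

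$$
\psi_k'(\ell)=2k(k-1)\Big\{1-\frac{m_{k-1}(\ell)}{m_k(\ell)}\Big\}\ge0.
$$

The process $|\eta|$ is a one-dimensional diffusion with a positive continuous transition density $p_s(x,y)$. By Karlin and McGregor (1959), $p_s(x',y)/p_s(x,y)$ is nondecreasing in $y$ when $x'\ge x$. Therefore

$$
\frac{p_{s+t}(0,y)}{p_s(0,y)}=\int p_t(0,x)\frac{p_s(x,y)}{p_s(0,y)}\,dx
$$

is nondecreasing in $y$. That is, $|\eta_\ell|$ increases with $\ell$ in the likelihood ratio order.

This order is preserved when the laws are tilted by $(1+y^2)^k$. The ratio $m_{k-1}/m_k$ is the tilted mean of $(1+y^2)^{-1}$, so it is nonincreasing in $\ell$. Hence $\psi_k$ is increasing and convex, with $\psi_k(0)=0$.

The partial-sum condition is weak majorization, under which sums of increasing convex functions are ordered (Marshall et al., 2011). Thus $\sum_j\psi_k(\ell_j')\le\sum_j\psi_k(\ell_j)$, and (a) gives the claim.

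**Proof of (c).** The process $U=\operatorname{arsinh}\eta$ satisfies

$$
dU=dB-\tfrac12\tanh U\,d\ell,\qquad 1+\eta^2=\cosh^2U\le e^{U^2}.
$$

Suppose that $2k\ell<1$. The solution of the backward heat equation with terminal value $e^{ku^2}$ at time $\ell$ is even and increasing in $|u|$. Since the drift of $U$ points toward zero, this solution is a supermartingale along $U$. Hence $Ee^{kU_\ell^2}\le(1-2k\ell)^{-1/2}$, and

$$
\psi_k(\ell)\le\tfrac12\chi(2k\ell),\qquad \chi(x)=-\log(1-x)-x.
$$

The ratio $\chi(x)/x$ is increasing, and $\sum_j\ell_j\le\beta_L$. For $k=\theta_-/(2\ell_1)$, we obtain

$$
\sum_j\psi_k(\ell_j)\le k\beta_L\frac{\chi(\theta_-)}{\theta_-}=k\delta.
$$

Thus $EM^k\le1$, which means that $2\ell_1\kappa\ge\theta_-$.

Next take $m$ closures with $\ell_j=\ell=\beta_L/m$, and let $k=\theta/(2\ell)$ with $\theta_-<\theta<1$. As $m\to\infty$, $2k\log\cosh U_\ell$ converges in law to $\theta N^2$. Fatou's lemma gives $\liminf\psi_k(\ell)\ge\chi(\theta)/2$, and so

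$$
\liminf\frac{m\psi_k(\ell)}{k}\ge\beta_L\frac{\chi(\theta)}{\theta}>\delta.
$$

Hence $\kappa<k$ eventually, and $2\ell\kappa\to\theta_-$.

Finally, take one closure with $\ell\to0$, and let $k=\theta/(2\ell)$ with $\theta>0$. We have $|U_\ell-B_\ell|\le\ell/2$, and $\log\cosh$ is 1-Lipschitz. Laplace's method gives

$$
\frac{\psi_k(\ell)}{k}\longrightarrow\max_u\Big\{2\log\cosh u-\frac{u^2}{\theta}\Big\}.
$$

The limit is below $\delta$ for $\theta<\theta_+$ and above $\delta$ for $\theta>\theta_+$. Therefore $2\ell\kappa\to\theta_+$. By (b), a single closure has the largest index among calendars with a given $L_1$. This proves the uniform upper bound. ∎
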